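\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\Vc}{\mathcal V}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Rc}{\mathcal R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\rk}{rk}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The Cut-off Frequency of a Random Sampling Set\\
on Trees, Cayley Graphs and Crystals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cut-off frequency of the set obtained by sampling each node of a
graph independently with probability $p$. It cannot exceed the Nyquist value,
which is the $p$-quantile of the Laplacian spectrum. We show that it equals this
value on every regular tree and on the Cayley graphs of a large class of
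torsion-free groups. On a crystal, i.e., a $\ZZ^d$-periodic graph, equality holds
for all $p$ if and only if the dispersion polynomial is irreducible. These
results follow from an exact formula for the dimension of the space of
bandlimited signals that vanish on the samples. We then apply them to Gaussian
random fields on large finite graphs, such as random regular graphs. There, a
random sampling set asymptotically removes as many principal components from the
high order predictive covariance as the best set of the same size.
\end{abstract}

\noindent\textbf{Index Terms:} Graph signal processing, Random sampling, Cut-off
frequency, Gaussian random field, von Neumann dimension, Bloch variety

\section{Introduction}

The quality of a sampling set $S$ on a graph is measured by its cut-off frequency
$\omega(S)$, the bandwidth below which signals are determined by their values on
$S$ \cite{Pesenson,Anis}. Gadde and Ortega \cite{GO} related this quantity to
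inference on a Gaussian random field (GRF) with covariance $K=(L+\delta I)^{-1}$,
where $L$ is the Laplacian. When $K$ is truncated to frequencies below
$\omega(S)$, the predictive covariance given the samples is zero. They also argued,
informally, that the conditional covariance $((K^k)_{S^c|S})^{1/k}$ with large $k$
is the appropriate measure of error for bandlimited reconstruction.

In that model the signal is random and the sampling set is designed. In this
paper, we let the set be random too, and ask how much is lost by not designing it.
\emph{What is the cut-off frequency of a set that contains each node
independently with probability $p$?} On a finite graph the literal answer says
little, because a sampling matrix can be invertible while a positive fraction of
its singular values are vanishingly small. We therefore pose the question on the
infinite graph which the finite ones approximate, and then transfer the answer
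back. Counting degrees of freedom shows that $\omega(S)$ is at most the
$p$-quantile $\omega_p$ of the spectrum. The usual guarantee in the other direction
needs of order $r\log r$ independent samples for $r$ frequencies \cite{Puy}. It
gives nothing when the band is a fixed fraction of the spectrum.

Our contributions are as follows. For graphs that are periodic under a suitable
group, we prove that every obstruction to independent sampling comes from a
subspace defined by finitely many local linear equations and their translates
(Theorem~\ref{th:main}). This holds although the bandlimited signals usually
satisfy no such equations. We deduce that $\omega(S)=\omega_p$ on regular trees and
on many Cayley graphs, and we characterize the crystals on which it holds
(Theorem~\ref{th:nyq}). For example, it holds on the honeycomb lattice and fails on
the kagome lattice. Finally, when it holds, we find the limiting eigenvalue
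distribution of $((K^k)_{S^c|S})^{1/k}$ on the approximating finite graphs
(Proposition~\ref{pr:finite}).

\section{Sampling Theory on Periodic Graphs}

\subsection{Preliminaries and Notation}

Let $G$ be an infinite, connected, locally finite graph with node set $\Vc$ and
positive edge weights. A group $\Gamma$ of weight preserving automorphisms acts
freely on $\Vc$ with $n<\infty$ orbits. In particular, $\Gamma$ is finitely
generated. We assume throughout that $\Gamma$ is \emph{admissible}, meaning that it
is residually finite and that every matrix over $\CC\Gamma$ has integer von Neumann
rank. Both properties pass to subgroups. The groups $\ZZ^d$ and the free groups are
admissible \cite{Linnell}. So is every residually finite, locally indicable group
\cite{JL}, which covers torsion-free nilpotent groups and orientable surface
groups. A regular tree fits this setting with $n=2$: it is the Cayley graph of a
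free product of copies of $\ZZ/2$, in which the words of even length form a free
group.

Signals are elements of the complex space $\ell^2(\Vc)$, with standard basis
$\{e_v\}$. For $Q\subseteq\Vc$, $L_2(Q)$ is the space of signals supported on $Q$.
The projection onto a closed subspace $Y$ is $P_Y$, and $P_Q=P_{L_2(Q)}$. We write
$Y\vee Y'$ for the closure of $Y+Y'$ and $x_+$ for $\max(x,0)$. The Paley--Wiener
space $PW_\omega$ is the spectral subspace of $L$ for $[0,\omega]$.

We measure subspaces by their dimension per node. An \emph{index set} is a set $I$,
such as $\Vc$, on which $\Gamma$ acts freely with finitely many orbits. Let $\xi$
be a random object with a $\Gamma$-invariant law. All random operators $T(\xi)$
below are uniformly bounded and \emph{equivariant}, i.e.,
$T(g\xi)=gT(\xi)g^{-1}$. Random subspaces are equivariant in the same sense. With
$I_0$ a set of orbit representatives, define
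\[
\tau(T)=\frac1n\sum_{i\in I_0}\EE\langle Te_i,e_i\rangle,\qquad
\dim Y=\tau(P_Y),\qquad \rk T=\dim\overline{\operatorname{ran}T}.
\]
Thus $\dim\ell^2(\Vc)=1$. Dimensions do not change when $\Gamma$ is replaced by a
subgroup of finite index. Since $\tau$ is a faithful normal finite trace, we have
the following standard rules (see, e.g., \cite{Luck}). Dimension is continuous
along monotone sequences, nested subspaces of equal dimension agree almost surely
(a.s.), and
\begin{align}
\dim(Y\vee Y')+\dim(Y\cap Y')&=\dim Y+\dim Y',\label{eq:mod}\\
\dim\overline{TY}&=\dim Y-\dim(Y\cap\ker T).\label{eq:rn}
\end{align}
By \eqref{eq:mod}, the subspaces form a metric lattice \cite{Birkhoff}. That is,
\[
\rho(Y,Y')=\dim(Y\vee Y')-\dim(Y\cap Y')
\]
is a metric, $\rho(Y\cap Z,Y'\cap Z)\le\rho(Y,Y')$, and the modular law
$Z\cap(Y\vee X)=(Z\cap Y)\vee X$ holds for $X\subseteq Z$. Writing
$\rho(Y,X)=\dim X+\dim Y-2\dim(X\cap Y)$ and using \eqref{eq:mod}, we also get
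\begin{equation}
\rho(Y\vee Y',X)+\rho(Y\cap Y',X)\le\rho(Y,X)+\rho(Y',X).\label{eq:sub}
\end{equation}
All subspaces that we form are measurable, because $P_{Y\cap Y'}$ is the strong
limit of $(P_YP_{Y'})^j$. Ordinary dimension over a field is marked by a subscript,
as in $\dim_\CC$.

\subsection{Random Sampling and the Nyquist Bound}

Let $S$ contain each node independently with probability $p\in(0,1)$. For a closed
$\Gamma$-invariant subspace $H\subseteq\ell^2(\Vc)$, let
\[
H_S=H\cap L_2(S^c)
\]
be the space of signals in $H$ that the samples cannot see. Then $S$ is a
\emph{uniqueness set} for $H$ if $H_S=0$, and the cut-off frequency is
$\omega(S)=\inf\{\omega:(PW_\omega)_S\ne0\}$. By ergodicity, the event $H_S=0$ has
probability one if $\dim H_S=0$ and probability zero otherwise. Equation
\eqref{eq:mod} gives
\begin{equation}
\dim H_S=\dim H-p+\dim\big(H^\perp\cap L_2(S)\big),\label{eq:count}
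\end{equation}
so $\dim H_S\ge(\dim H-p)_+$. Define the integrated density of states and its
quantiles by
\[
\Nc(\omega)=\dim PW_\omega,\qquad \omega_p=\inf\{\omega:\Nc(\omega)>p\}.
\]
It follows that $\omega(S)\le\omega_p$ a.s. We say that $G$ has the \emph{Nyquist
property} if
\begin{equation}
\dim(PW_\omega)_S=(\Nc(\omega)-p)_+\quad\text{for all $\omega$ and $p$.}
\label{eq:nyq}
\end{equation}
In that case $\omega(S)=\omega_p$ a.s., and $S$ is a.s.\ a uniqueness set for
$PW_\omega$ even at the critical rate $p=\Nc(\omega)$.

\section{GRF Model}

Let $H=PW_\omega$ and $\delta>0$. The bandlimited GRF of \cite{GO} has covariance
$\hat K=(L+\delta I)^{-1}P_H$, and can be generated by applying $\hat K^{1/2}$ to
white noise. Observing it on $S$ reveals the components of the noise along the
vectors $\hat K^{1/2}e_s$, $s\in S$. The orthogonal complement of these vectors in
$H$ is $Z=(L+\delta I)^{1/2}H_S$. Hence the predictive covariance is
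$\hat K^{1/2}P_Z\hat K^{1/2}$. Since $\dim Z=\dim H_S$, the mean squared error per
node of the MAP estimate (the conditional mean) satisfies
\[
\frac{\dim H_S}{\omega+\delta}\ \le\ \tau(\hat KP_Z)\ \le\ \frac{\dim H_S}{\delta}.
\]
Thus $\dim H_S$ controls both the cut-off frequency and the prediction error.

\section{Random Sampling and Inference over the GRF}

\subsection{The Obstructions to Random Sampling}

Let $\xi$ be a coloring of $\Vc$ by a finite alphabet. An equivariant operator
$T(\xi):\ell^2(I)\to\ell^2(I')$, defined for every coloring, is \emph{local} if each
of its columns is finitely supported and depends on finitely many colors. A
\emph{local subspace} is one of the form
\[
Y=\overline{B(\ker A)}\subseteq\ell^2(\Vc),
\]
where $A$ and $B$ are local operators with a common domain. If $A$ and $B$ do not
depend on $\xi$, we call $Y$ \emph{rational}. The name comes from the case
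$\Gamma=\ZZ^d$, where these subspaces are described by rational functions in the
Fourier domain.

The samples can reveal at most $\dim\overline{P_SW}$ degrees of freedom of a
subspace $W$. Recovery must fail if $H$ has more than that inside $W$. The next
theorem says that this accounts for all failures, and that only rational $W$ need
to be tested.

\begin{theorem}\label{th:main}
For every closed $\Gamma$-invariant subspace $H\subseteq\ell^2(\Vc)$ and every
$p\in(0,1)$,
\begin{equation}
\dim H_S=\max_{W\ \mathrm{rational}}
\Big[\dim(H\cap W)-\dim\overline{P_SW}\Big].\label{eq:main}
\end{equation}
Some maximizer is invariant under all automorphisms of $G$ that preserve $H$.
\end{theorem}

We need five lemmas before giving the proof. The central object is the closed span
of the finite linear measurements whose values on $H$ are determined by the
samples:
\[
C(S)=\overline{\{\phi:\ \phi\text{ is finitely supported and }\phi\perp H_S\}}.
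\]
Note that $L_2(S)\subseteq C(S)\subseteq H_S^\perp$.

\begin{lemma}\label{le:tail}
The subspace $H^\perp\cap C(S)$ is a.s.\ equal to a deterministic subspace.
\end{lemma}
\begin{proof}
By Kolmogorov's zero-one law, it suffices to show that this subspace is the same
for $S$ and $S'=S\cup\{x\}$, for any set $S$ and node $x$. This is clear if
$H_{S'}=H_S$. Otherwise there is $f\in H_S$ with $f(x)=1$, and
$H_S=H_{S'}+\CC f$. If $\phi$ is finitely supported and orthogonal to $H_{S'}$,
then $\phi-\langle\phi,f\rangle e_x$ is finitely supported and orthogonal to $H_S$.
Therefore $C(S')=C(S)+\CC e_x$. Now suppose that $\psi+ce_x\in H^\perp$ with
$\psi\in C(S)$. Taking the inner product with $f$ gives $c=0$.
\end{proof}

\begin{lemma}\label{le:lattice}
If $Y$ and $Y'$ are local, then $Y\vee Y'$ is local and $Y\cap Y'$ is a.s.\ equal
to a local subspace. The same holds for rational subspaces. The dimension of a
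rational subspace is a multiple of $1/n$.
\end{lemma}
\begin{proof}
Let $Y=\overline{B(\ker A)}$ and $Y'=\overline{B'(\ker A')}$. By \eqref{eq:rn},
\begin{equation}
\dim Y=\rk\begin{pmatrix}A\\B\end{pmatrix}-\rk A,\label{eq:rk}
\end{equation}
so the last claim follows from admissibility. The operators $A\oplus A'$ and
$(B\ \ B')$ define $Y\vee Y'$. Next,
\[
Z=\{(u,u')\in\ker A\oplus\ker A':Bu=B'u'\}
\]
is the kernel of a local operator, and
$\dim Z=\dim\ker A+\dim\ker A'-\dim(Y\vee Y')$. The map $(u,u')\mapsto Bu$ sends
$Z$ into $Y\cap Y'$, with kernel $(\ker A\cap\ker B)\oplus(\ker A'\cap\ker B')$.
The closure of its image thus has dimension $\dim Y+\dim Y'-\dim(Y\vee Y')$. By
\eqref{eq:mod}, it equals $Y\cap Y'$.
\end{proof}

Whether a given measurement lies in $C(S)$ may depend on infinitely many samples.
A small numerical change in an operator can alter its rank by a large amount, so we
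cannot simply truncate this dependence. The next lemma uses monotonicity to obtain
an approximation that is exact at most locations.

\begin{lemma}\label{le:approx}
$C(S)$ is a limit, in the metric $\rho$, of local subspaces $Y(S)$.
\end{lemma}
\begin{proof}
Fix a finite $Q\subset\Vc$ and let $F(S)=L_2(Q)\cap H_S^\perp$. This is a subspace
of a fixed finite dimensional space, and it increases with $S$. We claim that its
law is purely atomic.

If not, then for some $j$ we have $\PP(F\in\mathcal A)>0$, where $\mathcal A$ is
the set of $j$-dimensional subspaces that are not atoms of the law. By martingale
convergence, we can condition on the states of finitely many nodes so that the
conditional law $\PP'$ satisfies $\PP'(F\in\mathcal A)>0.9$. This law is still a
product measure, and $F$ still has no atoms in $\mathcal A$. Split $\mathcal A$
into disjoint Borel sets $\mathcal A_1,\mathcal A_2$ with
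$\PP'(F\in\mathcal A_i)>0.45$. The two events
$\{F\in\mathcal A_i\}\cup\{\dim_\CC F>j\}$ are increasing, and their intersection
is $\{\dim_\CC F>j\}$. Increasing events are positively correlated under a product
measure \cite{Harris}, so
\[
0.1>\PP'(\dim_\CC F>j)\ge0.45^2.
\]
This contradiction proves the claim.

Given $\eta>0$, approximate the events $\{F=F_i\}$, for finitely many atoms $F_i$,
by cylinder events. This produces a subspace $F'(S)\subseteq L_2(Q)$ which depends
on finitely many nodes and satisfies $\PP(F'\ne F)\le\eta$. Define
\[
T_F:\ell^2(\Gamma\times Q)\to\ell^2(\Vc),\qquad
T_Fe_{(g,v)}=gP_{F(g^{-1}S)}e_v,
\]
and define $T_{F'}$ likewise. The operator $T_{F'}$ is local, so its closed range
$Y$ is a local subspace. The closed range of $T_F$ is
$C_Q=\bigvee_{g}\big(L_2(gQ)\cap H_S^\perp\big)$. The two operators agree on a
random coordinate subspace of codimension at most $\eta|Q|/n$. Hence
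$\rho(Y,C_Q)\le2\eta|Q|/n$. Finally, $C_Q$ increases to $C(S)$ as $Q$ increases to
$\Vc$.
\end{proof}

We next replace independent colors by periodic ones. Choose normal subgroups
$\Lambda_1\supseteq\Lambda_2\supseteq\cdots$ of finite index in $\Gamma$ with
trivial intersection. Let $\xi$ and $\zeta$ be independent i.i.d.\ colorings with
the same color distribution. Let $\xi^m$ be independent of $\zeta$ and constant on
each $\Lambda_m$-orbit, the orbits being colored independently from that
distribution. We use the following theorem of Jaikin-Zapirain \cite{JZ}.

\begin{quote}
Let $\Delta$ be a finitely generated group and let
$\Delta_1\supseteq\Delta_2\supseteq\cdots$ be normal subgroups with trivial
intersection. Suppose that every $\Delta/\Delta_m$ is sofic (for example,
residually finite). Then the von Neumann rank of any matrix over $\CC\Delta$ is the
limit of the von Neumann ranks of its images over $\CC[\Delta/\Delta_m]$.
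\end{quote}

\begin{lemma}\label{le:luck}
For any operator $T$ that is local in a pair of colorings,
$\rk T(\xi^m,\zeta)\to\rk T(\xi,\zeta)$.
\end{lemma}
\begin{proof}
Group the colors of each translate of a set of orbit representatives. This lets us
regard colorings as indexed by $\Gamma$. Suppose that we change the color
distribution by $\eta$ in total variation. Under the natural coupling, each column
of $T$ changes with probability $O(\eta)$, so both ranks change by $O(\eta)$,
uniformly in $m$. We may therefore assume that the color probabilities are
rational. After splitting colors, we may assume that they are uniform on the $M$-th
roots of unity.

Write $(\ZZ/M)^{(\Gamma)}$ for the finitely supported functions
$\Gamma\to\ZZ/M$, and let
\[
\mathsf A=(\ZZ/M)^{(\Gamma)}\oplus(\ZZ/M)^{(\Gamma)},\qquad
\mathsf A_m=(\ZZ/M)^{\Gamma/\Lambda_m}\oplus(\ZZ/M)^{(\Gamma)}.
\]
The laws of $(\xi,\zeta)$ and $(\xi^m,\zeta)$ are the Haar measures on the duals of
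$\mathsf A$ and $\mathsf A_m$. The inclusion of the periodic colorings is dual to
the surjection $\mathsf A\to\mathsf A_m$ which sums the first component over
cosets. A function of finitely many colors is a finite linear combination of
characters. The Fourier transform therefore identifies $T(\xi,\zeta)$ with a matrix
over $\CC[\mathsf A\rtimes\Gamma]$, and $T(\xi^m,\zeta)$ with its image over
$\CC[\mathsf A_m\rtimes\Gamma]$. In both cases $n\rk T$ is the von Neumann rank.

The group $\mathsf A\rtimes\Gamma$ is finitely generated, and the kernels of its
maps onto $\mathsf A_m\rtimes\Gamma$ decrease to the trivial group. Each
$\mathsf A_m\rtimes\Gamma$ is residually finite, as is seen by reducing the
remaining copies of $\Gamma$ modulo $\Lambda_l$ for $l\ge m$. The quoted theorem
applies.
\end{proof}

\begin{lemma}\label{le:descent}
Let $X$ be a deterministic invariant subspace. Suppose that for each $\epsilon>0$
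there are an i.i.d.\ coloring $\xi$ and a local subspace $Y(\xi)$ with
$\rho(Y(\xi),X)<\epsilon$. Then $X$ is rational.
\end{lemma}
\begin{proof}
We first make the approximation periodic. The triangle inequality gives
$\rho(Y(\xi),Y(\zeta))<2\epsilon$. Since
$\rho(Y,Y')=2\dim(Y\vee Y')-\dim Y-\dim Y'$, equation \eqref{eq:rk} expresses this
distance as a fixed linear combination of ranks of local operators. By
Lemma~\ref{le:luck}, $\rho(Y(\xi^m),Y(\zeta))<2\epsilon$ for some $m$. Hence
$\rho(Y(\xi^m),X)<3\epsilon$.

Put $\Lambda=\Lambda_m$, and call a subspace $\Lambda$-rational if it is rational
for the action of $\Lambda$. Each of the finitely many values of $Y(\xi^m)$ is
$\Lambda$-rational, and $\rho(Y(\xi^m),X)$ is the mean of their distances from $X$,
computed with respect to $\Lambda$. Therefore
\[
\mu:=\inf\{\rho(Y,X):Y\text{ is $\Lambda$-rational}\}<3\epsilon.
\]

We now restore invariance under $\Gamma$. By Lemma~\ref{le:lattice},
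$\Lambda$-rational subspaces have finitely many possible dimensions. Let $j$ be the
largest dimension in which the infimum is still $\mu$. Choose $\gamma>0$ such that
$\mu+\gamma<3\epsilon$ and such that $\rho(Y,X)\ge\mu+2\gamma$ for all
$\Lambda$-rational $Y$ with $\dim Y>j$. Take a $\Lambda$-rational $Y$ with
$\dim Y=j$ and $\rho(Y,X)<\mu+\gamma$. For $g\in\Gamma$, the subspace $gY$ is
$\Lambda$-rational because $\Lambda$ is normal. It has the same dimension as $Y$
and the same distance from $X$. By \eqref{eq:sub} and Lemma~\ref{le:lattice},
\[
\rho(Y\vee gY,X)\le2\rho(Y,X)-\mu<\mu+2\gamma.
\]
It follows that $\dim(Y\vee gY)=j$, and so $gY=Y$.

Write $Y=\overline{B(\ker A)}$ with $\Lambda$-equivariant $A$ and $B$ defined on
$\ell^2(I)$. Induce $A$ to $\Gamma$, so that it acts blockwise on
$\bigoplus_{g\in\Gamma/\Lambda}g\,\ell^2(I)$, and extend $B$ to this space
$\Gamma$-equivariantly. The new operators define the subspace $\bigvee_ggY=Y$. Thus
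$Y$ is rational for $\Gamma$, and $\rho(Y,X)<3\epsilon$.

Distinct rational subspaces are at distance at least $1/n$, by
Lemma~\ref{le:lattice}. So $Y$ is the same for all $\epsilon<1/(6n)$, and it must
equal $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For any invariant $W$, \eqref{eq:rn} gives
\begin{equation}
\dim H_S\ \ge\ \dim(H\cap W)-\dim\overline{P_S(H\cap W)}
\ \ge\ \dim(H\cap W)-\dim\overline{P_SW}.\label{eq:two}
\end{equation}
We construct a rational $W$ for which both inequalities are equalities. Let
\[
X=\{u\in\ell^2(\Vc):u\in C(S)\text{ a.s.}\},\qquad W=X^\perp.
\]
The subspace $X$ is closed and deterministic, and $X\subseteq C(S)$ a.s.\ by
separability. It is invariant under every automorphism that preserves $H$, since
such a map preserves the law of $S$.

Let $S_1,S_2,\ldots$ be independent copies of $S$. By the law of large numbers,
applied to each matrix entry, the averages of the $P_{C(S_j)}$ a.s.\ converge weakly
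to $\EE P_{C(S)}$. On this event, any $u\in\bigcap_jC(S_j)$ satisfies
$\EE\|P_{C(S)}u\|^2=\|u\|^2$ and hence lies in $X$. Thus $\bigcap_{j\le J}C(S_j)$
decreases to $X$, and converges to it in $\rho$. By Lemmas~\ref{le:lattice}
and~\ref{le:approx}, each of these finite intersections is a limit of subspaces
that are local in the coloring $(S_1,\ldots,S_J)$. Lemma~\ref{le:descent} shows that
$X$ is rational.

To see that $W$ is rational, write $X=\overline{B(\ker A)}$ and consider the pairs
$(w,y)$ with $B^*w+A^*y=0$. Their first components lie in $X^\perp$. By
\eqref{eq:rn}, \eqref{eq:rk} and $\rk T^*=\rk T$, the closure of the set of first
components has dimension $1-\rk(B^*\ \ A^*)+\rk A^*=1-\dim X$. This closure is
rational by definition, and so it equals $W$.

Since $X\subseteq C(S)\subseteq H_S^\perp$, we have $H_S\subseteq W$ a.s. This gives
the first equality in \eqref{eq:two}. By Lemma~\ref{le:tail},
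$H^\perp\cap C(S)\subseteq X$. The modular law then yields
\[
C(S)\cap(H\cap W)^\perp=C(S)\cap(H^\perp\vee X)
=\big(C(S)\cap H^\perp\big)\vee X=W^\perp.
\]
Intersecting with $L_2(S)\subseteq C(S)$, we obtain
$L_2(S)\cap(H\cap W)^\perp=L_2(S)\cap W^\perp$. Taking orthogonal complements in
$L_2(S)$ gives $\overline{P_S(H\cap W)}=\overline{P_SW}$, which is the second
equality.
\end{proof}

\subsection{Cut-off Frequency on Trees, Cayley Graphs and Crystals}

When $\Gamma=\ZZ^d$, the Floquet transform identifies $\ell^2(\Vc)$ with
$L^2(\TT^d;\CC^n)$. The Laplacian becomes an $n\times n$ matrix $L(z)$ of Laurent
polynomials, Hermitian for $z\in\TT^d$. An invariant subspace $Y$ has fibers
$Y(z)\subseteq\CC^n$, and $\dim Y=\frac1n\int\dim_\CC Y(z)\,dz$ for the uniform
probability measure $dz$. The \emph{dispersion polynomial} is
\[
D(z,\lambda)=\det(\lambda I-L(z)).
\]
By Gauss's lemma, it is irreducible over the Laurent polynomials if and only if it
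is irreducible over the field $\mathbb F=\CC(z_1,\ldots,z_d)$.

\begin{theorem}\label{th:nyq}
\begin{enumerate}
\item[(a)] Every regular tree of degree at least three, with unit weights, has the
Nyquist property.
\item[(b)] Every weighted Cayley graph of an admissible group has the Nyquist
property. In fact, $\dim H_S=(\dim H-p)_+$ for all invariant subspaces $H$.
\item[(c)] A $\ZZ^d$-periodic graph has the Nyquist property if and only if $D$ is
irreducible. If $D$ is reducible, then $\omega(S)<\omega_p$ a.s.\ for all
sufficiently small $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
The subspaces $W=0$ and $W=\ell^2(\Vc)$ contribute $0$ and $\dim H-p$ to
\eqref{eq:main}. If $n=1$, there are no other rational subspaces, by
Lemma~\ref{le:lattice}. This proves (b).

\emph{Part (a).} Let the degree be $q+1$. Let $W=\overline{B(\ker A)}$ be a
maximizer for $H=PW_\omega$ that is invariant under all automorphisms. It suffices
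to show that $W$ is $0$ or $\ell^2(\Vc)$. By invariance,
$P_W(x,y)=\phi(\operatorname{dist}(x,y))$ for some function $\phi$. The sequence
$a_r=q^{r/2}\phi(r)$ is square summable, because the columns of $P_W$ are.

Remove an edge, and let $\chi$ be multiplication by the indicator of one half of the
tree. Define $\chi$ on the index sets of $A$ and $B$ by pulling it back along
equivariant maps to $\Vc$. Only finitely many pairs of nodes within a given distance
lie in different halves. Hence $\chi A-A\chi$ and $\chi B-B\chi$ have finite rank.
If $u\in\ker A$ is annihilated by both, then $\chi u\in\ker A$ and
$\chi Bu=B\chi u\in W$. So $\chi$ maps a subspace of finite codimension in $W$ into
$W$, i.e., $(I-P_W)\chi P_W$ has finite rank. Subtracting the adjoint shows that
$\chi P_W-P_W\chi$ has finite rank, and therefore so does $\chi P_W(I-\chi)$.

Level $i\ge0$ of either half has $q^i$ nodes. Between the normalized indicators of
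the levels, $\chi P_W(I-\chi)$ has the Hankel matrix $(q^{-1/2}a_{i+j+1})_{i,j}$. By
Kronecker's theorem on Hankel matrices of finite rank, $\sum_ra_rz^r$ is a rational
function. Square summability excludes poles in the closed unit disc, so $a_r$ decays
exponentially.

Let $A_r$ be the 0--1 matrix of the pairs of nodes at distance $r$. The spectrum of
$A_1$ is the interval $[-2\sqrt q,2\sqrt q]$ \cite{Kesten}. The relations
$A_1^2=A_2+(q+1)I$ and $A_1A_r=A_{r+1}+qA_{r-1}$ for $r\ge2$ give
\[
A_r=q^{r/2}\,(U_r-q^{-1}U_{r-2})\big(A_1/(2\sqrt q)\big),\qquad r\ge2,
\]
where $U_r$ is the Chebyshev polynomial of the second kind. Hence
$\|A_r\|\le2(r+1)q^{r/2}$, and $P_W=\sum_r\phi(r)A_r$ converges in norm. So $P_W$ is
a continuous function of $A_1$. This function takes only the values $0$ and $1$ on
an interval, and is therefore constant.

\emph{Part (c), $D$ irreducible.} Let $H=PW_\omega$ and let $W$ be rational. We show
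that
\begin{equation}
\dim(H\cap W)\le\dim H\cdot\dim W.\label{eq:ss}
\end{equation}
Since $\dim\overline{P_SW}\ge\tau(P_SP_WP_S)=p\dim W$, this bounds each term in
\eqref{eq:main} by $(\dim H-p)_+$ and proves \eqref{eq:nyq}.

For almost every $z$, the fiber $W(z)=B(z)\ker A(z)$ is the specialization of a
subspace $\mathsf W\subseteq\mathbb F^n$ of dimension $w=n\dim W$. The discriminant
of $D$ is not identically zero. So, up to a null set, $\TT^d$ is covered by
countably many balls on which the eigenvalues $\lambda_1(z)<\cdots<\lambda_n(z)$ are
distinct and real analytic. Fix one such ball. Inside the fraction field of its
complex valued analytic functions, the $\lambda_i$ generate a splitting field
$\mathbb K$ of $D$ over $\mathbb F$. For $I\subseteq\{1,\ldots,n\}$, let
$E_I\subseteq\mathbb K^n$ be the sum of the eigenlines of $L(z)$ indexed by $I$, and
put
\[
c(I)=\dim_{\mathbb K}(\mathbb K\mathsf W\cap E_I).
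\]
Choose $J$ with $|J|=w$ such that the projection onto $E_J$ along $E_{J^c}$ is
injective on $\mathbb K\mathsf W$. Then $c(I)\le|I\cap J|$ for all $I$. The Galois
group of $\mathbb K/\mathbb F$ preserves $\mathbb K\mathsf W$. It permutes the
eigenlines transitively, because $D$ is irreducible. Averaging
$c(I)=c(gI)\le|gI\cap J|$ over this group gives $c(I)\le|I|w/n$.

An analytic matrix has its generic rank almost everywhere, and $H(z)$ is a sum of
eigenlines. Therefore
$\dim_\CC(H(z)\cap W(z))\le\frac wn\dim_\CC H(z)$ for almost every $z$. Integration
gives \eqref{eq:ss}.

\emph{Part (c), $D$ reducible.} A null vector of $L(z)$, $z\in\TT^d$, lifts to a
quasi-periodic function on $\Vc$ with no variation along any edge. Such a function
is constant. So $D(z,0)$ vanishes on $\TT^d$ only at $z=\mathbf1$, and $0$ is a
simple root of $D(\mathbf1,\cdot)$. Write $D=D_1D_2$, where $D_1$ is the monic
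irreducible factor that vanishes at $(\mathbf1,0)$. Both factors have Laurent
polynomial coefficients. The factor $D_2$ has positive degree and is not divisible
by $D_1$. By compactness, it has no zeros in $\TT^d\times[0,\omega_*]$ for some
$\omega_*>0$.

The local operator $T=D_1(z,L(z))$ therefore annihilates $PW_{\omega_*}$. It is not
zero, since otherwise every root of $D_2$ would be a root of $D_1$. A nonzero column
of $T^*$ is a finitely supported vector orthogonal to $PW_{\omega_*}$, and its
support lies in $S$ with positive probability. Thus
$\beta=\dim(PW_{\omega_*}^\perp\cap L_2(S))>0$, and \eqref{eq:count} gives
\[
\dim(PW_\omega)_S\ge\Nc(\omega)-p+\beta\qquad\text{for }\omega\le\omega_*.
\]
The function $\Nc$ can jump at $\lambda$ only if $D(\cdot,\lambda)\equiv0$. This
happens for finitely many $\lambda$, and not for $\lambda=0$. After decreasing
$\omega_*$, we may assume that $\Nc$ is continuous on $[0,\omega_*]$, with
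$\Nc(0)=0$. Also $\Nc(\omega_*)>0$, because the lowest eigenvalue of $L(z)$ tends to
$0$ as $z\to\mathbf1$. For $p<\Nc(\omega_*)$, we then have $\Nc(\omega_p)=p$, and
the last display is positive for some $\omega<\omega_p$.
\end{proof}

\subsection{Predictive Covariance on Large Finite Graphs}

We now return to the setting of \cite{GO}. Let $G_N$ be graphs on $N$ nodes, with
uniformly bounded degrees and weights, that converge locally to $G$. This means
that, for each radius, the law of the ball around a uniform node of $G_N$ converges
to that of the ball around a uniform orbit representative of $G$. Large pieces of a
crystal have this property. Random regular graphs a.s.\ converge locally to the
regular tree.

Sample each node of $G_N$ independently with probability $p$. Let $\Rc$ index the
$r$ Laplacian eigenvalues that are at most $\omega$, and let $U_{S\Rc}$ consist of
the corresponding orthonormal eigenvectors restricted to $S$. The conditional
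covariance of the field with covariance $K^k$ is
$(K^k)_{S^c|S}=[((L+\delta I)^k)_{S^c}]^{-1}$, where the subscript $S^c$ denotes a
principal submatrix. For $0<\eta<1$, define
\begin{align*}
a_N(\omega,\eta)&=\tfrac1N\,\#\big\{\text{eigenvalues of }
 U_{S\Rc}^\top U_{S\Rc}\text{ that are at most }\eta\big\},\\
b_N(\omega,k)&=\tfrac1N\,\#\big\{\text{eigenvalues of }
 ((K^k)_{S^c|S})^{1/k}\text{ that are at least }(\omega+\delta)^{-1}\big\}.
\end{align*}
For \emph{every} set $S$, both numbers are at least $(r-|S|)_+/N$, by a rank count
and by Cauchy interlacing respectively. Random sets attain this bound in the limit.

\begin{proposition}\label{pr:finite}
Let $G$ have the Nyquist property and let $\Nc$ be continuous at $\omega$. Then
\begin{align*}
\lim_{\eta\to0}\ \limsup_{N\to\infty}\
 \EE\big|a_N(\omega,\eta)-(\Nc(\omega)-p)_+\big|&=0,\\
\lim_{k\to\infty}\ \limsup_{N\to\infty}\
 \EE\big|b_N(\omega,k)-(\Nc(\omega)-p)_+\big|&=0.
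\end{align*}
\end{proposition}
\begin{proof}
By local convergence, the expected normalized trace of any polynomial in $L$ and
$P_S$ converges to its trace $\tau$ on $G$. The same is true if continuous functions
of $L$ are allowed as factors. It remains true for $\Pi=1_{(\omega,\infty)}(L)$.
Indeed, as $\Nc$ is continuous at $\omega$, a continuous cutoff with values in
$[0,1]$ approximates $\Pi$ arbitrarily well in normalized trace norm, on $G$ and on
all large $G_N$. In particular, $(r-|S|)_+/N\to(\Nc(\omega)-p)_+$ in mean. It is
therefore enough to bound $\EE a_N$ and $\EE b_N$ from above.

The matrices $U_{S\Rc}^\top U_{S\Rc}=I-U_{S^c\Rc}^\top U_{S^c\Rc}$ and
$\Pi_{S^c}=I-U_{S^c\Rc}U_{S^c\Rc}^\top$ have the same eigenvalues below $1$. So
$a_N$ is the spectral mass of $P_{S^c}\Pi P_{S^c}+P_S$ in $[0,\eta]$. By convergence
of moments, $\limsup_N\EE a_N$ is at most the mass of this closed interval for the
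same operator on $G$. As $\eta\to0$, that mass decreases to the dimension of the
kernel. The kernel is $(PW_\omega)_S$, so \eqref{eq:nyq} gives the first limit.

Let $\omega'>\omega$ be a continuity point of $\Nc$. The matrix inequality
$(L+\delta I)^k\succeq(\omega'+\delta)^k1_{(\omega',\infty)}(L)$ implies that
\[
b_N(\omega,k)\le
a_N\Big(\omega',\big(\tfrac{\omega+\delta}{\omega'+\delta}\big)^k\Big).
\]
Now let $N\to\infty$, then $k\to\infty$, and finally $\omega'\downarrow\omega$.
\end{proof}

This gives a precise form to the intuition of \cite{GO}. In the limit, the spectrum
of $((K^k)_{S^c|S})^{1/k}$ is that of $K$ with its $|S|$ largest eigenvalues deleted.
The order $k$ needed for a given accuracy does not grow with $N$. The statement
concerns the eigenvalue distribution, and not the largest eigenvalue, which
underlies the cut-off estimate $\Omega_k(S)=\lambda_{\min}[(L^k)_{S^c}]^{1/k}$. On
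large pieces of a crystal, $\Omega_k(S)\to0$ for each fixed $k$, because a random
set misses some large ball.

The proposition also covers noisy samples of the bandlimited GRF. With independent
noise of variance $\sigma^2$, the posterior covariance of the $r$ spectral
coefficients is
\[
\big(\operatorname{diag}(\lambda_i+\delta)_{i\in\Rc}
+\sigma^{-2}U_{S\Rc}^\top U_{S\Rc}\big)^{-1}.
\]
Its trace divided by $N$ lies between $(r-|S|)_+/(N(\omega+\delta))$ and
$a_N(\omega,\eta)/\delta+\sigma^2/\eta$. So the expected MAP error per node vanishes,
as $N\to\infty$ and then $\sigma\to0$, if and only if $p\ge\Nc(\omega)$.

\section{Related Work}

The lower bound from \eqref{eq:count} is a graph version of Landau's density
condition \cite{Landau}. In Euclidean space and on the plain lattice $\ZZ^d$,
uniqueness is a question about completeness of exponentials. Random frequencies on
the line were treated through the Beurling--Malliavin density in \cite{SU}, and
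random sets for the Fock space in \cite{CLP}. Deterministic sets that are complete
for all spectra of measure less than their density are constructed in \cite{BFLT}.
Random sets typically fail to be stable sampling sets \cite{BG}, which is why
Proposition~\ref{pr:finite} allows a small fraction of exceptional eigenvalues. The
absence of an atom at zero for square random Vandermonde matrices, studied
numerically in \cite{TW}, is a question of the same kind. These works rely on entire
functions or scalar Fourier analysis. Our concern is with graphs on which those
tools are unavailable, and on which the answer can be negative.

On general graphs, the closest results that we know are \cite{Puy} and \cite{Lyons}.
The first gives uniform stability for independent samples at a logarithmic cost. The
second shows that the determinantal process of a subspace $H$ is a.s.\ a uniqueness
set for $H$ (see \cite{Ghosh} for continuous analogues). That process has the
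critical density, but it is built from $H$, whereas our sampler knows neither the
band nor the edges. In coding theory, doubly transitive codes achieve capacity under
independent erasures \cite{Kudekar}. A connected, locally finite, infinite graph
never has that much symmetry. Irreducibility of the dispersion polynomial is a well
studied property of periodic operators (see \cite{FL} and its references). We have
not seen it connected with sampling before.

Several devices in the proofs are borrowed. The use of Harris's inequality in
Lemma~\ref{le:approx} follows Seymour's bound for incomparable families
\cite{Seymour}. The passage from random operators to lamplighter groups is standard
in the study of $L^2$-Betti numbers (see, e.g., \cite{Austin}). The choice of a
largest minimizer in Lemma~\ref{le:descent} is the Harder--Narasimhan argument
\cite{HN}. Finite rank commutators on trees are also the basis of \cite{Linnell}.

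\section{Examples}

On the regular tree of degree $q+1$, the cut-off frequency is a.s.\ the solution
$\omega$ of
\[
\int_{-2\sqrt q}^{\,\omega-q-1}
\frac{(q+1)\sqrt{4q-x^2}}{2\pi\big((q+1)^2-x^2\big)}\,dx=p,
\]
where the integrand is Kesten's spectral density \cite{Kesten}.

For the honeycomb lattice,
$D=(\lambda-3)^2-(1+z_1+z_2)(1+z_1^{-1}+z_2^{-1})$. The product is not a square in
$\mathbb F$, since it contains the prime $1+z_1+z_2$ exactly once. So $D$ is
irreducible and $\omega(S)=\omega_p$. For instance, a random half of the nodes
determines every signal in the lower band $[0,3]$. The kagome lattice has a flat
band, so $\lambda-6$ divides $D$ and the Nyquist property fails.

Failure does not require a flat band. Consider the ladder with unit rungs and rail
weights $1$ and $t$. For $t=1$ and $\omega<2$, a signal is in $PW_\omega$ exactly
when both rails carry the same $\omega$-bandlimited signal on $\ZZ$. Each rung
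contains a sample with probability $2p-p^2$. Applying Theorem~\ref{th:nyq}(b) to
$\ZZ$ gives, for $p<1/4$,
\[
\omega(S)=4\sin^2\!\big(\pi(p-p^2/2)\big)\ <\ 4\sin^2(\pi p)=\omega_p.
\]
This ladder is a Cayley graph of $\ZZ\times\ZZ/2$, so part (b) does not extend to
groups with torsion. For $t\ne1$, the discriminant of $D$ is
$(t-1)^2(2-z-z^{-1})^2+4$. It has simple zeros, so $D$ is irreducible and the
Nyquist property holds. The cut-off frequency of a random set is thus discontinuous
in the edge weights at $t=1$.

\section{Conclusion and Future Work}

We showed that, on graphs periodic under an admissible group, independent sampling
falls short of the Nyquist rate only when the band is concentrated in a rational
subspace. This never happens on regular trees or on Cayley graphs of admissible
groups. On crystals it happens exactly when the dispersion polynomial factors. In
the absence of this obstruction, designing the sampling set cannot improve the
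limiting eigenvalue distribution of the high order predictive covariance.

Our proofs give no rate in $\eta$ or $k$, and the ladder shows that no rate can be
uniform over the weights. It would be useful to have one for random regular graphs.
Another open problem is to identify the obstructions on graphs that are homogeneous
only in law, such as the nearest neighbor graphs used in semi-supervised learning.

\end{document}
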